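# STRONG CONVERGENCE OF A HYBRID METHOD FOR VARIATIONAL INEQUALITIES AND NONEXPANSIVE SEMIGROUPS IN HILBERT SPACES: ARBITRARY TIMES AND ALL BUT COUNTABLY MANY DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Buong's hybrid extragradient method for a monotone Lipschitz continuous variational inequality and the fixed point problem of a nonexpansive semigroup in a Hilbert space, assuming that a common solution exists. Its known convergence theorem requires slowly oscillating evaluation times. We prove that, with the step sizes and relaxation parameters of that theorem, the times $s_k\ge0$ may be arbitrary: when run at the times $s_k+\theta$, the method converges strongly to the nearest common solution for all but countably many delays $\theta\ge0$. For times $s_k+\theta r_k$ with $r_k\ge0$ and $\sum_k\min\{1,r_k\}^4=\infty$, it converges for almost every $\theta\ge0$, and we estimate the measure of the set of slow parameters uniformly in $\{s_k\}$. Examples show that countability, the exponent $4$ and the order of the estimate cannot be improved. The main tool is a covering theorem for the almost periods of a nonlinear semigroup.

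AMS Mathematics Subject Classification: 47H20, 47J25, 47H09, 47J20.

Key words and phrases: Nonexpansive semigroup, variational inequality, hybrid method, almost periods, exceptional set.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The mapping $A:C\to H$ is monotone and $L$-Lipschitz continuous with $L>0$, and
$$\Omega_A=\{p\in C:\langle Ap,v-p\rangle\ge0\ \ \forall v\in C\}.$$
By a nonexpansive semigroup on $C$ we mean mappings $T(s):C\to C$, $s\ge0$, such that

1. $\|T(s)x-T(s)y\|\le\|x-y\|$ for all $x,y\in C$;
2. $T(0)=I$ and $T(s+t)=T(s)T(t)$;
3. every orbit $s\mapsto T(s)x$ is continuous on $(0,\infty)$.

We write $\mathcal F$ for its set of common fixed points. Given $x_0\in H$, the problem is to compute
$$x^*=P_S(x_0),\qquad\text{where } S=\mathcal F\cap\Omega_A\ne\emptyset. \tag{1.1}$$

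Hybrid methods go back to Haugazeau [7] and to Solodov and Svaiter [16]. Nakajo and Takahashi [13] applied them to semigroups by using integral means of the orbits. He and Chen [8] replaced the mean by one evaluation, at a time $\tau_k$:
$$\begin{aligned}
x_0&\in C,\qquad z_k=\alpha_kx_k+(1-\alpha_k)T(\tau_k)x_k,\\
C_k&=\{z\in C:\|z_k-z\|\le\|x_k-z\|\},\\
Q_k&=\{z\in C:\langle x_k-x_0,z-x_k\rangle\ge0\},\\
x_{k+1}&=P_{C_k\cap Q_k}(x_0).
\end{aligned}\tag{1.2}$$
Saejung [15] found a gap in their argument for $\tau_k\to0$, and proved convergence under the condition
$$\liminf_k\tau_k=0,\qquad\limsup_k\tau_k>0,\qquad\lim_k(\tau_{k+1}-\tau_k)=0.\tag{1.3}$$

Building on the extragradient step of Korpelevich [9] and its hybrid form due to Nadezhkina and Takahashi [12], Buong [4] proposed the following method for (1.1):
$$\begin{aligned}
y_k&=P_C(x_k-\lambda_kAP_C(x_k)),\qquad p_k=P_C(x_k-\lambda_kAy_k),\\
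z_k&=x_k-\mu_k[x_k-T(\tau_k)p_k],\\
H_k&=\{z\in H:\|z_k-z\|\le\|x_k-z\|\},\\
W_k&=\{z\in H:\langle x_k-x_0,z-x_k\rangle\ge0\},\\
x_{k+1}&=P_{H_k\cap W_k}(x_0).
\end{aligned}\tag{1.4}$$
According to [4, Theorem 2.5], the sequences $\{x_k\},\{y_k\},\{z_k\}$ converge strongly to $x^*$ if (1.3) holds and
$$\{\lambda_k\}\subset[a,b]\subset(0,1/L),\qquad\{\mu_k\}\subset[c,1],\quad c>0.\tag{1.5}$$

Other integral-free results also restrict the times or the semigroup. Suzuki [17] showed that two fixed times with irrational ratio determine $\mathcal F$. For Browder's implicit scheme he used times that approach a finite limit at a controlled speed [18], and Akiyama and Suzuki [1] found a necessary and sufficient condition on the parameters of that scheme. López Acedo and Suzuki [10] treated uniformly asymptotically regular semigroups. The recent stochastic Haugazeau method of Madariaga [11] handles uncountable families of mappings by drawing new independent samples at every step.

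Some restriction is unavoidable. For example, the times $\tau_k=k$ cannot distinguish a rotation of period one from the identity. This leads to a different question: for a given problem and a completely arbitrary sequence of times, how exceptional is failure?

We answer it for the unchanged method (1.4), run at the times
$$\tau_k=s_k+\theta r_k,\qquad s_k\ge0,\quad r_k\ge0,\tag{1.6}$$
where $\theta\ge0$ is a single parameter, fixed for the whole run. Let $E$ be the set of $\theta$ for which $\{x_k\}$ does not converge strongly to $x^*$. Under (1.5) we prove the following.

- For a delay, $\tau_k=s_k+\theta$, the set $E$ is countable, **with no condition on $\{s_k\}$**. It is empty if $\{s_k\}$ satisfies (1.3), so the theorem of [4] is included.
- If $\sum_k\min\{1,r_k\}^4=\infty$, then $E$ has measure zero. If in addition $\{r_k\}$ is bounded, then $E$ is countable.
- If $\{r_k\}$ is positive and unbounded, with bounded ratios $r_{k+1}/r_k$, then $E$ has Hausdorff dimension zero.

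The main result, Theorem 2.7, is quantitative. It also replaces (1.5) by a divergent series condition that allows $\lambda_k\to0$, $\lambda_k\to1/L$ and $\mu_k\to0$.

These statements have linear prototypes: the theorem of Pugh and Shub [14] on the ergodic elements of an ergodic flow, and the metric theorems of Weyl [20] and of Erdős and Taylor [6]. For times in a bounded interval, our covering theorem (Theorem 2.5) is close to Suzuki's results on $T(t_n)$ with $t_n\to\tau$ [18, 19]. Its new feature is that one constant serves all time intervals, however distant, without compactness or asymptotic regularity of the semigroup. The proof uses two classical ideas: recurrence makes a contraction semigroup act isometrically, as in Dafermos and Slemrod [5], and averaging produces fixed points, as in Baillon [2].

Section 2 contains the convergence theorems. Section 3 gives special cases and the examples of sharpness.

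## 2. Main results

We put $d=\|x_0-x^*\|$ and write $|X|$ for the outer Lebesgue measure of $X\subset\mathbb R$. We begin with some standard facts.

**Lemma 2.1** (see [3]).

(i) *For $x\in H$ and $v\in C$, we have $\langle x-P_Cx,v-P_Cx\rangle\le0$ and $\|P_Cx-v\|^2\le\|x-v\|^2-\|x-P_Cx\|^2$.*

(ii) *(Minty) $\Omega_A=\{p\in C:\langle Av,p-v\rangle\le0\ \ \forall v\in C\}$.*

(iii) *The sets $\mathcal F$ and $\Omega_A$ are closed and convex.*

**Lemma 2.2.** *Let $Q_1\supset Q_2\supset\cdots$ be bounded subsets of $H$, and let $z$ belong to the weak closure of every $Q_n$. Then there are $p_n\in Q_n$ with $p_n\rightharpoonup z$.*

*Proof.* Choose $p_n\in Q_n$ successively so that $|\langle p_n-z,p_j-z\rangle|<1/n$ for $j<n$. The bounded sequence $\{p_n-z\}$ then tends weakly to zero in its own closed linear span, and hence in $H$. ∎

The next lemma is a quantitative form of the estimates in [4, 12]. For a run of (1.4), put
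$$\kappa_k=1-\lambda_kL,\qquad\delta_k=\|x_k-T(\tau_k)p_k\|,\qquad\eta_k=\|x_k-y_k\|+\|y_k-p_k\|+\delta_k.$$
Note that $\|p_k-x_k\|\le\eta_k$ and $\|T(\tau_k)p_k-p_k\|\le\eta_k$.

**Lemma 2.3.** *Let $S\neq\emptyset$, $\lambda_k\in(0,1/L)$, $\mu_k\in(0,1]$ and $\tau_k\ge0$. Then (1.4) is well defined, $\|x_k-x_0\|$ is nondecreasing, and*
$$\|x_k-x_0\|^2+\|x_k-x^*\|^2\le d^2,\qquad\sum_k\mu_k^2\delta_k^2\le4d^2,\tag{2.1}$$
$$\kappa_k\eta_k^2\le12d\,\delta_k,\qquad\sum_k\mu_k^2\kappa_k^2\eta_k^4\le576d^4,\tag{2.2}$$
$$\langle Av,p_k-v\rangle\le\frac{2\eta_k}{\lambda_k}\|p_k-v\|\qquad\forall v\in C.\tag{2.3}$$
*Moreover, $\|p_k-x^*\|$, $\|z_k-x^*\|$ and $\frac12\|y_k-x^*\|$ do not exceed $\|x_k-x^*\|$.*

*Proof.* Let $u\in S$. Lemma 2.1 and the inequality $\langle Ay_k,u-y_k\rangle\le0$ give
$$\|p_k-u\|^2\le\|x_k-u\|^2-\|x_k-y_k\|^2-\|y_k-p_k\|^2+2\langle x_k-\lambda_kAy_k-y_k,p_k-y_k\rangle.$$
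By the definition of $y_k$, the last term is at most
$$2\lambda_k\langle AP_Cx_k-Ay_k,p_k-y_k\rangle\le2\lambda_kL\|x_k-y_k\|\|y_k-p_k\|.$$
Therefore
$$\|T(\tau_k)p_k-u\|^2\le\|p_k-u\|^2\le\|x_k-u\|^2-\kappa_k\big(\|x_k-y_k\|^2+\|y_k-p_k\|^2\big).\tag{2.4}$$
In particular, $\|z_k-u\|\le\|x_k-u\|$, that is, $S\subset H_k$. We have $W_0=H$, and Lemma 2.1(i) gives $H_k\cap W_k\subset W_{k+1}$. By induction, $S\subset H_k\cap W_k$ for all $k$.

The inclusion $x^*\in W_k$ gives the first inequality in (2.1). The inclusion $x_{k+1}\in W_k$ gives
$$\|x_k-x_0\|^2+\|x_{k+1}-x_k\|^2\le\|x_{k+1}-x_0\|^2,$$
and $x_{k+1}\in H_k$ gives $\mu_k\delta_k=\|z_k-x_k\|\le2\|x_{k+1}-x_k\|$. Summation proves the second inequality in (2.1).

Both $x_k$ and $T(\tau_k)p_k$ lie within distance $d$ of $x^*$. Hence $\delta_k\le2d$, and (2.4) with $u=x^*$ yields
$$\kappa_k(\|x_k-y_k\|+\|y_k-p_k\|)^2\le4d\,\delta_k.$$
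Thus $\kappa_k\eta_k^2\le8d\delta_k+2\delta_k^2\le12d\delta_k$, and (2.2) follows from (2.1).

For $v\in C$, Lemma 2.1(i) gives $\lambda_k\langle Ay_k,p_k-v\rangle\le\|x_k-p_k\|\|p_k-v\|$. Consequently,
$$\langle Av,p_k-v\rangle\le\langle Ap_k,p_k-v\rangle\le(\eta_k/\lambda_k+L\eta_k)\|p_k-v\|,$$
which implies (2.3). Finally, $x^*=P_C(x^*-\lambda_kAx^*)$, so $\|y_k-x^*\|\le(1+\lambda_kL)\|x_k-x^*\|$. ∎

We now attach a spectral measure to a weak limit of almost periodic points. The next two results concern the semigroup alone. We write $e_t(\omega)=e^{2\pi i\omega t}$.

**Lemma 2.4.** *Let $\mathcal F\ne\emptyset$. Suppose that $p_n\in C$, $\tau_n>0$, $p_n\rightharpoonup z\notin\mathcal F$ and*
$$\gamma_n:=\frac{\|T(\tau_n)p_n-p_n\|}{\min\{1,\tau_n\}}\to0.$$
*Then there are $u\in\mathcal F$, a bounded function $q:[0,\infty)\to H$ and a finite Borel measure $\sigma$ on $\mathbb R\setminus\{0\}$ such that:*

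(a) *$\langle q(0),z-u\rangle>0$;*

(b) *$\big\|\sum_jc_jq(t_j)\big\|^2\le\int\big|\sum_jc_je_{t_j}\big|^2d\sigma$ for all finite families of real numbers $c_j$ and times $t_j\ge0$;*

(c) *for all $v\in C$ and $h\ge0$,*
$$2\langle q(h),T(h)v-u\rangle\ge2\langle q(0),v-u\rangle+\|T(h)v-u\|^2-\|v-u\|^2.$$

*Proof.* **Step 1: the orbits of $p_n$ are almost stationary.** Given $t\ge0$, put $j=\lceil t/\tau_n\rceil$. Then $j\tau_n\ge t$ and
$$\|T(j\tau_n)p_n-p_n\|\le j\|T(\tau_n)p_n-p_n\|\le(t+1)\gamma_n.$$
For $w\in\mathcal F$ and $h\ge0$, the quantities $\|T(t)p_n-w\|$ and $\|T(t+h)p_n-T(t)p_n\|$ are nonincreasing in $t$. Comparing the times $0$, $t$ and $j\tau_n$, we obtain
$$0\le\|p_n-w\|-\|T(t)p_n-w\|\le(t+1)\gamma_n,\tag{2.5}$$
$$0\le\|T(h)p_n-p_n\|-\|T(t+h)p_n-T(t)p_n\|\le2(t+1)\gamma_n.$$
The orbits of the points $p_n$ are uniformly bounded. Polarization therefore gives
$$\langle T(t)p_n-w,T(t')p_n-w\rangle=\|p_n-w\|^2-\tfrac12\|T(|t-t'|)p_n-p_n\|^2+o(1),\tag{2.6}$$
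uniformly for $t,t'$ in bounded sets.

**Step 2: the orbit of $z$ is continuous at zero.** The set $C_0=\{v\in C:T(s)v\to v\text{ as }s\downarrow0\}$ is closed. If $v$ is the midpoint of $v_1,v_2\in C_0$, then $\limsup_{s\downarrow0}\|T(s)v-v_i\|\le\frac12\|v_1-v_2\|$ for $i=1,2$. The parallelogram law then gives $v\in C_0$, so $C_0$ is convex. It contains the points $T(\tau_n)p_n$, and hence their weak limit $z$.

Put $D=\sup_n\|p_n-z\|$. Fix $\alpha>0$ so small that $\xi=\sup_{0\le s\le\alpha}\|T(s)z-z\|$ satisfies
$$2D\xi+\xi^2<2\operatorname{dist}(z,\mathcal F)^2.\tag{2.7}$$

**Step 3: construction of $u$, $q$ and $\sigma$.** Fix $w_0\in\mathcal F$. The functions
$$f_n(t)=\frac1\alpha\int_0^\alpha T(t+s)p_n\,ds\in C$$
are uniformly bounded and have a common Lipschitz constant. By a diagonal argument we may assume that, for all $t,t'\ge0$, we have $f_n(t)\rightharpoonup f(t)\in C$ and the numbers $\langle f_n(t)-w_0,f_n(t')-w_0\rangle$ converge. By (2.6), their limit has the form $\phi(t-t')$. The function $\phi$ is continuous and positive definite on $\mathbb R$, so Bochner's theorem gives a finite measure $\nu$ on $\mathbb R$ with $\phi(h)=\int e_h\,d\nu$.

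By weak lower semicontinuity of the norm,
$$\Big\|\sum_jc_j(f(t_j)-w_0)\Big\|^2\le\sum_{j,l}c_jc_l\phi(t_j-t_l)=\Big\|\sum_jc_je_{t_j}\Big\|_{L^2(\nu)}^2$$
for real $c_j$. Hence $Ve_t=f(t)-w_0$ defines a real-linear contraction $V$ from the closed real span of $\{e_t:t\ge0\}$ in $L^2(\nu)$ into $H$.

Let $\chi$ be the indicator function of $\{0\}$. By dominated convergence, $\ell^{-1}\int_0^\ell e_{t+h}\,dt\to\chi$ in $L^2(\nu)$ as $\ell\to\infty$. Thus $\chi$ is in the domain of $V$, and
$$u:=w_0+V\chi=\lim_{\ell\to\infty}\frac1\ell\int_0^\ell f(t+h)\,dt\in C\qquad\forall h\ge0.\tag{2.8}$$
Put $q(t)=f(t)-u=V(e_t-\chi)$, and let $\sigma$ be the restriction of $\nu$ to $\mathbb R\setminus\{0\}$. Then $q$ is bounded and (b) holds.

**Step 4: proof of (c) and (a).** Let $v\in C$ and $w\in\mathcal F$. In the inequality
$$\|T(h)v-T(t+s+h)p_n\|^2\le\|v-T(t+s)p_n\|^2,$$
expand both sides about $w$, average over $s\in[0,\alpha]$, and let $n\to\infty$. By (2.5),
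$$\|T(h)v-w\|^2-2\langle f(t+h)-w,T(h)v-w\rangle\le\|v-w\|^2-2\langle f(t)-w,v-w\rangle.\tag{2.9}$$
Averaging in $t$ and using (2.8), we get $\|T(h)v-u\|\le\|v-u\|$. The choice $v=u$ shows that $u\in\mathcal F$. Now (c) is (2.9) with $w=u$ and $t=0$.

Finally, $\|T(s)p_n-z\|\le\|p_n-z\|+\xi$ for $0\le s\le\alpha$. Square this inequality, expand about $u$, average in $s$ and use (2.5). In the limit,
$$2\langle q(0),z-u\rangle\ge2\|z-u\|^2-2D\xi-\xi^2,$$
which is positive by (2.7). ∎

For $B\subset C$ and $\eta>0$, define the set of almost periods
$$G_B(\eta)=\{s\ge0:\|T(s)p-p\|\le\eta\text{ for some }p\in B\}.$$

**Theorem 2.5.** *Let $\mathcal F\ne\emptyset$, and let $B\subset C$ be a bounded set whose weak closure does not meet $\mathcal F$. Then there is an integer $N\geq1$ such that, for every $\eta>0$ and every interval $J$ of length one, $G_B(\eta)\cap J$ can be covered by $N$ intervals of length $N\eta$.*

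*Proof.* For $K\ge1$, put
$$\Lambda_K(s,\eta)=\{\omega\in\mathbb R:1/K\le|\omega|\le K,\ \operatorname{dist}(\omega s,\mathbb Z)\le K\eta\}.$$
These sets increase with $K$. Let $Q_n$ consist of the points $p\in B$ that satisfy $\|T(s)p-p\|\le\min\{1,s\}/n$ for some $s>0$. Let $Z$ be the intersection of the weak closures of the sets $Q_n$. It is weakly compact, possibly empty, and disjoint from $\mathcal F$.

**Step 1: a local estimate.** Fix $z\in Z$, and take $u,q,\sigma$ from Lemmas 2.2 and 2.4. Let $R>0$ be an upper bound for $\|q(t)\|$, $t\ge0$, and for $\|p-u\|$, $p\in B$. Define $\beta>0$ by $4R\beta=\langle q(0),z-u\rangle$. Then
$$U=\{p\in H:\langle q(0),p-u\rangle>2R\beta\}$$
is a weak neighbourhood of $z$.

Suppose that $p\in B\cap U$ and $\|T(s)p-p\|\le\eta$. For each integer $j\ge0$ we have $\|T(js)p-p\|\le j\eta$, and so $\|p-u\|^2-\|T(js)p-u\|^2\le2Rj\eta$. Property (c) now gives
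$$\langle q(js),p-u\rangle\ge2R\beta-2Rj\eta.$$
Average over $0\le j<M$, where $M=\lceil\beta/\eta\rceil$. The average of the right side is at least $R\beta$. By (b),
$$\beta^2\le\Big\|\frac1M\sum_{j<M}q(js)\Big\|^2\le\int\Big|\frac1M\sum_{j<M}e^{2\pi ij\omega s}\Big|^2d\sigma(\omega).$$
The integrand is at most $1$. Where $\operatorname{dist}(\omega s,\mathbb Z)>K\eta$, it is at most $(2MK\eta)^{-2}\le(2K\beta)^{-2}$.

Since $\sigma$ is a finite measure on $\mathbb R\setminus\{0\}$, we can choose $K\ge1$, independently of $p,s,\eta$, so that
$$(2K\beta)^{-2}\sigma(\mathbb R\setminus\{0\})\le\beta^2/4,\qquad\sigma\{\omega:|\omega|\notin[1/K,K]\}\le\beta^2/4.$$
It follows that
$$\sigma(\Lambda_K(s,\eta))\ge\beta^2/2.\tag{2.10}$$

**Step 2: one measure for all of $B$.** Cover $Z$ by finitely many such neighbourhoods $U_i$, with corresponding $\sigma_i,\beta_i,K_i$. By weak compactness, $Q_n\subset\bigcup_iU_i$ for some $n$. Take an integer $K\ge n$ with $K\ge K_i$ for all $i$. Let $\sigma_*$ be the sum of the measures $2\beta_i^{-2}\sigma_i$ and of the unit mass at $\omega=1$. We claim that
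$$\sigma_*(\Lambda_K(s,\eta))\ge1\qquad\text{for all }\eta>0,\ s\in G_B(\eta).\tag{2.11}$$
Indeed, let $p\in B$ satisfy $\|T(s)p-p\|\le\eta$. If $p\in Q_n$, apply (2.10). Otherwise $\operatorname{dist}(s,\mathbb Z)\le\min\{1,s\}\le n\eta$, and so $1\in\Lambda_K(s,\eta)$.

**Step 3: counting.** Suppose that $|s-s'|\le1/(2K)$ and that $\Lambda_K(s,\eta)$ and $\Lambda_K(s',\eta)$ have a common point $\omega$. Then $|\omega(s-s')|\le1/2$, and hence
$$|s-s'|/K\le|\omega(s-s')|=\operatorname{dist}(\omega(s-s'),\mathbb Z)\le2K\eta.$$
Thus, within an interval of length $1/(2K)$, points at mutual distances greater than $2K^2\eta$ have disjoint sets $\Lambda_K$. By (2.11), such a family in $G_B(\eta)$ has at most $\sigma_*(\mathbb R)$ members. A maximal family gives a cover by at most $\sigma_*(\mathbb R)$ intervals of length $4K^2\eta$. Any integer $N\ge\max\{2K\sigma_*(\mathbb R),4K^2\}$ therefore has the required property. ∎

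The next lemma connects this theorem with the method.

**Lemma 2.6.** *Let $S\ne\emptyset$ and $0<\varepsilon\le d$. There are $\gamma>0$ and a bounded closed convex set $B\subset C\setminus\mathcal F$, depending only on $C,A,L,T(\cdot),x_0,\varepsilon$, with the following property. In any run of (1.4) as in Lemma 2.3, if $\|x_j-x^*\|\ge\varepsilon$ for some $j\ge k$ and $\eta_k\le\gamma\lambda_kL$, then $p_k\in B$. In particular, $\tau_k\in G_B(\eta)$ for every positive $\eta\ge\eta_k$.*

*Proof.* Put $d_\varepsilon=(d^2-\varepsilon^2)^{1/2}<d$ and
$$B_\gamma=\{p\in C:\|p-x_0\|\le d_\varepsilon+\gamma,\ \ \langle Av,p-v\rangle\le2L\gamma(d+\|v-x^*\|)\ \ \forall v\in C\}.$$
These sets are bounded, closed and convex, and they decrease as $\gamma\downarrow0$. By Lemma 2.1(ii), a point of their intersection lies in $\Omega_A$ at distance less than $d$ from $x_0$, so it is not in $\mathcal F$. By weak compactness, some $B=B_\gamma$ is disjoint from $\mathcal F$.

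Under the stated assumptions, Lemma 2.3 gives $\|x_k-x_0\|\le\|x_j-x_0\|\le d_\varepsilon$. Also $\|p_k-x_k\|\le\gamma$ and $\|p_k-x^*\|\le d$. Together with (2.3), these inequalities show that $p_k\in B$. ∎

Let $x_k^\theta$ denote the iterates of (1.4) with the times (1.6). The sequences $\{s_k\},\{r_k\},\{\lambda_k\},\{\mu_k\}$ do not depend on $\theta$. Put
$$E_n(\varepsilon)=\{\theta\ge0:\|x_k^\theta-x^*\|\ge\varepsilon\text{ for some }k\ge n\},\qquad E_\infty(\varepsilon)=\bigcap_nE_n(\varepsilon).$$
Then $E=\bigcup_{j\ge1}E_\infty(1/j)$.

**Theorem 2.7.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $A:C\to H$ be monotone and $L$-Lipschitz continuous, and let $\{T(s)\}$ be a nonexpansive semigroup on $C$ with $\mathcal F\cap\Omega_A\ne\emptyset$. Let $s_k\ge0$ be arbitrary, and let $r_k\ge0$, $\lambda_k\in(0,1/L)$ and $\mu_k\in(0,1]$ satisfy*
$$\Gamma_n:=\sum_{k<n}\mu_k^2(1-\lambda_kL)^2\min\{\lambda_kL,r_k\}^4\longrightarrow\infty.\tag{2.12}$$
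*Then, for almost every $\theta\ge0$, the sequences $\{x_k\},\{y_k\},\{z_k\}$ generated by (1.4) with $\tau_k=s_k+\theta r_k$ converge strongly to $x^*=P_{\mathcal F\cap\Omega_A}(x_0)$. If $\{r_k\}$ is bounded, this holds for all but countably many $\theta\ge0$.*

*More precisely, for each $\varepsilon>0$ there is a constant $K$, depending only on $C,A,L,T(\cdot),x_0,\varepsilon$, such that the following hold for every interval $J\subset[0,\infty)$ of length one and every $n$ with $\Gamma_n>0$.*

(i) *$|E_n(\varepsilon)\cap J|\le K\Gamma_n^{-1/4}$.*

(ii) *If $r_k\le\bar r$ for all $k$, where $\bar r$ is a positive integer, then $E_n(\varepsilon)\cap J$ can be covered by at most $K\bar r$ intervals of length $K\Gamma_n^{-1/4}$. Hence $E_\infty(\varepsilon)\cap J$ has at most $K\bar r$ points.*

*Proof.* We may assume $\varepsilon\le d$, since otherwise $E_n(\varepsilon)$ is empty. Take $B,\gamma$ from Lemma 2.6 and $N$ from Theorem 2.5. Put
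$$K=\max\{24N^2d,\ 2N,\ 6d/\gamma\},\qquad\rho=6d\,\Gamma_n^{-1/4},$$
$$m_k=\min\{\lambda_kL,r_k\},\qquad w_k=\mu_k^2\kappa_k^2m_k^4.$$
If $\rho>\gamma$, then $K\Gamma_n^{-1/4}\ge1$, and both (i) and the covering in (ii) are trivial. So let $\rho\le\gamma$. In what follows, $k$ ranges over the indices $k<n$ with $w_k>0$.

Fix $\theta\in E_n(\varepsilon)\cap J$, and call $k$ *good* for $\theta$ if $\eta_k\le\rho m_k$ in the corresponding run. By (2.2), the other indices have total weight
$$\sum_{k\text{ not good}}w_k\le\rho^{-4}\sum_k\mu_k^2\kappa_k^2\eta_k^4\le\frac{576}{1296}\Gamma_n<\frac{\Gamma_n}2.$$
If $k$ is good, Lemma 2.6 gives $s_k+\theta r_k\in G_B(\rho m_k)$.

As $\theta$ runs through $J$, the time $s_k+\theta r_k$ runs through an interval of length $r_k$. By Theorem 2.5, all $\theta\in E_n(\varepsilon)\cap J$ for which $k$ is good lie in a set $J_k$ that is a union of $N\lceil r_k\rceil$ intervals of length $N\rho m_k/r_k$. Therefore
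$$\sum_kw_k\mathbf 1_{J_k}(\theta)\ge\Gamma_n/2\qquad\forall\theta\in E_n(\varepsilon)\cap J.\tag{2.13}$$
Since $m_k\le\min\{1,r_k\}$, we have $|J_k|\le2N^2\rho$. Markov's inequality applied to (2.13) yields $|E_n(\varepsilon)\cap J|\le4N^2\rho$. This proves (i).

Now let $r_k\le\bar r$, and let $X\subset E_n(\varepsilon)\cap J$ be a finite set with mutual distances greater than $N\rho$. Each $J_k$ contains at most $N\bar r$ points of $X$. Summing (2.13) over $X$, we find that $X$ has at most $2N\bar r$ points. A maximal such $X$ gives a cover by at most $2N\bar r$ intervals of length $2N\rho$. Letting $n\to\infty$ gives the last assertion of (ii).

Thus $E$ has measure zero, and it is countable when $\{r_k\}$ is bounded. For $\theta\notin E$, the convergence of $\{y_k\}$ and $\{z_k\}$ follows from the last assertion of Lemma 2.3. ∎

Under (1.5), more can be said about the exceptional set.

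**Theorem 2.8.** *Let $C$, $A$ and $\{T(s)\}$ be as in Theorem 2.7, and let (1.5) hold.*

(i) *If $s_k\ge0$, $r_k>0$, $\sup_kr_k=\infty$ and $\sup_kr_{k+1}/r_k<\infty$, then $E$ has Hausdorff dimension zero.*

(ii) *Let $\tau_k\ge0$. Suppose that for every integer $m$ there is $\Delta>0$ such that every tail $\{\tau_k:k\ge n\}$ contains $m$ numbers that lie in an interval of length one and have mutual distances at least $\Delta$. Then the sequences $\{x_k\},\{y_k\},\{z_k\}$ in (1.4) converge strongly to $x^*$. This applies, in particular, under (1.3).*

*Proof.* By (1.5) and (2.2), $\eta_k\to0$ in every run. For $0<\varepsilon\le d$, take $B,\gamma,N$ as before.

(i) Let $Q=\sup_kr_{k+1}/r_k$, and fix $0<\rho<\min\{\gamma aL,1/(NQ)\}$. The set $E_\infty(\varepsilon)$ is the union of the sets
$$Y_n=\{\theta\in E_\infty(\varepsilon):\eta_k\le\rho\text{ for all }k\ge n\}.$$
Let $J$ be an interval of length $\ell\le1/r_n$. The first index $k\ge n$ with $r_{k+1}>1/\ell$ satisfies $1/(Q\ell)<r_k\le1/\ell$. For $\theta\in Y_n\cap J$, the times $s_k+\theta r_k$ belong to $G_B(\rho)$ and lie in one interval of length one. Hence $Y_n\cap J$ is covered by $N$ intervals of length $NQ\rho\ell$.

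Repeating this $j$ times, we obtain a cover by $N^j$ intervals of length $(NQ\rho)^j\ell$. It follows that
$$\dim_HE_\infty(\varepsilon)=\sup_n\dim_HY_n\le\frac{\log N}{\log(1/(NQ\rho))}.$$
Let $\rho\to0$, and then take the union over $\varepsilon=1/j$.

(ii) Suppose that $\limsup_k\|x_k-x^*\|>\varepsilon$. Take $\Delta$ for $m=N+1$, and fix $0<\eta<\Delta/N$. By Lemma 2.6, a whole tail of $\{\tau_k\}$ lies in $G_B(\eta)$. But $N$ intervals of length $N\eta$ cannot cover $N+1$ points at mutual distances at least $\Delta$. This contradicts Theorem 2.5.

Under (1.3), every point of $(0,\limsup_k\tau_k)$ is a cluster point of $\{\tau_k\}$, so the hypothesis holds. ∎

## 3. Applications

The choice $r_k=1$ removes every condition on the sequence of times.

**Theorem 3.1.** *Let $C$, $A$ and $\{T(s)\}$ be as in Theorem 2.7, let (1.5) hold, and let $\{s_k\}\subset[0,\infty)$ be arbitrary. Then method (1.4) with $\tau_k=s_k+\theta$ converges strongly to $x^*$ for all but countably many $\theta\ge0$, and for every $\theta\ge0$ if $\{s_k\}$ satisfies (1.3). In all cases,*
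$$\lim_{\theta\downarrow0}\ \limsup_{k\to\infty}\|x_k^\theta-x^*\|=0,\qquad|E_n(\varepsilon)\cap[0,1]|\le K'n^{-1/4}\quad(n\ge1),$$
*where $K'$ depends on the problem, on $\varepsilon$ and on $a,b,c$, but not on $\{s_k\}$.*

*Proof.* Here $\Gamma_n\ge c^2(1-bL)^2(aL)^4n$, so Theorems 2.7 and 2.8(ii) apply. The first limit holds because each set $E_\infty(\varepsilon)\cap[0,1]$ is finite. ∎

The delay may even tend to zero. By Theorem 2.7, the exceptional set is still countable for $\tau_k=s_k+\theta(k+1)^{-1/4}$.

The choice $s_k=0$ amounts to a change of the unit of time. Theorems 2.7 and 2.8(i) then give the following result.

**Theorem 3.2.** *Let $C$, $A$ and $\{T(s)\}$ be as in Theorem 2.7, let (1.5) hold, and let $r_k>0$ satisfy $\sum_k\min\{1,r_k\}^4=\infty$. Then method (1.4) with $\tau_k=\theta r_k$ converges strongly to $x^*$ for almost every $\theta>0$. If $\sup_kr_{k+1}/r_k<\infty$, the exceptional set has Hausdorff dimension zero.*

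This covers, for instance, the times $\theta(k+1)$, $\theta2^k$ and $\theta\,k!$. None of them satisfies (1.3) for any $\theta$.

When there is no variational inequality, the argument applies to the method of He and Chen with a better exponent.

**Theorem 3.3.** *Let $\mathcal F\neq\emptyset$, $x_0\in C$, $\alpha_k\in[0,1)$ and $s_k,r_k\ge0$. Suppose that*
$$\Gamma_n':=\sum_{k<n}(1-\alpha_k)^2\min\{1,r_k\}^2\to\infty.$$
*Then method (1.2) with $\tau_k=s_k+\theta r_k$ converges strongly to $x^*=P_{\mathcal F}(x_0)$ for almost every $\theta\ge0$, and for all but countably many $\theta\geq0$ if $\{r_k\}$ is bounded. Assertions (i) and (ii) of Theorem 2.7 hold with $(\Gamma_n')^{-1/2}$ in place of $\Gamma_n^{-1/4}$.*

*Proof.* The proof of (2.1), and of the monotonicity of $\|x_k-x_0\|$, applies with $\mu_k=1-\alpha_k$ and $\delta_k=\|x_k-T(\tau_k)x_k\|$. For $\theta\in E_n(\varepsilon)$ and $k\le n$, the point $x_k$ belongs to $B=\{p\in C:\|p-x_0\|\le d_\varepsilon\}$. This set is bounded, closed, convex and disjoint from $\mathcal F$.

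Put $m_k=\min\{1,r_k\}$, $w_k=\mu_k^2m_k^2$ and $\rho=3d(\Gamma'_n)^{-1/2}$. Call $k$ good if $\delta_k\le\rho m_k$, in which case $\tau_k\in G_B(\rho m_k)$. By (2.1), the other indices have total weight at most $4\Gamma'_n/9$. Thus (2.13) holds with $\Gamma'_n$ in place of $\Gamma_n$, and the rest of the proof of Theorem 2.7 applies. ∎

We finish by showing that the conclusions for (1.4) are sharp. Complex spaces below are regarded as real Hilbert spaces.

**Example 3.4** (every countable set occurs on a bounded interval). Let $R>0$, and let $D\subset[0,R)$ be nonempty and countable. Take $C=H=\ell^2(D;\mathbb C)$, $A=0$ and
$$(T(s)x)(t)=e^{2\pi is/(R+t)}x(t),\qquad t\in D.$$
Let $x_0$ have no zero coordinate. Then $x^*=0$. Assume (1.5), and use the times $\tau_k=R+\theta$. We claim that $E\cap[0,R)=D$.

If $\theta\in D$, the component $w$ of $x_0$ in the coordinate $\theta$ is fixed by $T(R+\theta)$. It therefore lies in every $H_k\cap W_k$. Hence $\|x_k-x_0\|\le\|w-x_0\|<\|x_0\|$, and $\theta\in E$.

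If $\theta\in[0,R)\setminus D$, none of the ratios $(R+\theta)/(R+t)$ is an integer. So the linear operator $T(R+\theta)$ fixes only $0$. Since $\delta_k\to0$, we get $x_k\rightharpoonup0$. Then $\liminf_k\|x_k-x_0\|\ge d$, and (2.1) gives $x_k\to0$.

**Example 3.5** (the exceptional set can have dimension one). Take $C=H=\mathbb C$, $A=0$, $T(s)x=e^{2\pi is}x$, $x_0=1$ and $\mu_k=1$. Put $\varphi_k=\pi\sum_{j<k}\operatorname{frac}(\tau_j)$, where $\operatorname{frac}$ denotes the fractional part. As long as $\varphi_k<\pi/2$, we have
$$x_k=\cos\varphi_k\,e^{i\varphi_k}.$$
Indeed, suppose that this holds for $k$ and that $\varphi_{k+1}<\pi/2$. If $\varphi_{k+1}=\varphi_k$, then $x_{k+1}=x_k$. Otherwise, $H_k$ is the half-plane of points with arguments in $[\varphi_{k+1},\varphi_{k+1}+\pi]$. The projection of $1$ onto it is $\cos\varphi_{k+1}\,e^{i\varphi_{k+1}}$, and this point lies in $W_k$.

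Consequently, $x_k\not\to x^*=0$ whenever $\sum_k\operatorname{frac}(\tau_k)<1/2$. Take $\tau_k=\theta2^{n_k}$ with $n_k=(k+2)^3$. Suppose that the binary digits of $\theta\in[0,1]$ vanish in the positions $n_k+1,\dots,n_k+k+3$ for every $k\ge0$. Then $\sum_k\operatorname{frac}(\tau_k)\le1/4$, so $\theta\in E$.

Only $O(n^{2/3})$ of the first $n$ digits are prescribed. Give the other digits independent fair values. The mass distribution principle then shows that $\dim_HE=1$. Thus the assumption on the ratios cannot be omitted from Theorem 2.8(i).

**Proposition 3.6.** *There are a problem (1.1) in $\mathbb R^3$ with $L=1$ and a number $\zeta>0$ with the following property. Let $\lambda_k=1/2$ for all $k$, and let $\mu_0=1/2$, $\tau_0=\pi$. For $k\ge1$, let*
$$\mu_k=1,\qquad0<\tau_k\le\zeta,\qquad|\tau_{k+1}-\tau_k|\le\zeta\tau_k^2.$$
*If $n\ge1$ and $\sum_{1\le k<n}\tau_k^4\le\zeta$, then $\|x_n-x^*\|\ge1/2$.*

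*Proof.* Let $C=H=\mathbb C\times\mathbb R$, with points $x=(\xi,h)$. Put $A(\xi,h)=(i\xi,0)$, and let $T(s)$ be the rotation through the angle $s$ in the plane $(\operatorname{Re}\xi,h)$. Then $S=\{0\}$. Take $x_0=(0,2)$, so that $x^*=0$ and $d=2$. The first step gives $z_0=0$ and $x_1=(0,1)$.

Put $\alpha=\frac14+\frac i2$ and $M_sx=x-T(s)((1-\alpha)\xi,h)$. Then
$$M_0x=(\alpha\xi,0),\qquad\|M_s-M_{s'}\|\le|s-s'|.$$
For $k\ge1$, write $x_k=(\xi_k,h_k)$. A direct computation gives $p_k=((1-\alpha)\xi_k,h_k)$ and $z_k=x_k-v_k$, where $v_k=M_{\tau_k}x_k=:(a_k,b_k)$.

We prove by induction that, if $\zeta$ is small enough, then for $1\le k\le n$,
$$\|x_k-x_0\|\le3/2,\qquad|b_k|\le3|a_k|,\qquad|a_k|\le2\zeta.\tag{3.1}$$
The first inequality implies the proposition. All constants in $O(\cdot)$ below are absolute.

For $k=1$ we have $|a_1|=\sin\tau_1$ and $b_1=1-\cos\tau_1$, so (3.1) holds. Assume that it holds up to some $k<n$. Since $\|x_k\|\le2$, we have $1/2\le h_k\le2$. From $|\alpha\xi_k-a_k|\le2\tau_k$ we obtain $|\xi_k|=O(|a_k|+\tau_k)=O(\zeta)$. Hence
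$$|b_k|\le2(1-\cos\tau_k)+|\xi_k|\sin\tau_k=O(\tau_k^2+\zeta|a_k|).\tag{3.2}$$
Moreover, $\eta_k\ge\|T(\tau_k)p_k-p_k\|\ge\sin(\tau_k/2)$, while $\eta_k^2\le48\|v_k\|$ by (2.2). Therefore
$$\tau_k^2=O(|a_k|),\qquad\text{and in particular }a_k\ne0.\tag{3.3}$$

The vector $w=x_0-x_k$ satisfies $\|w\|\ge1$ and $w/\|w\|=(0,1)+O(\zeta)$. So the component of $v_k$ orthogonal to $w$ is $v_k^\perp=(a_k,0)+O(\zeta|a_k|)$, and
$$t_k:=\frac{\|v_k\|^2}{2\|v_k^\perp\|^2}=\frac{|a_k|^2+b_k^2}{2|a_k|^2}+O(\zeta)\le6.$$
The point $x'=x_k-t_kv_k^\perp$ lies on the boundaries of both $H_k$ and $W_k$, whose outer normals are $v_k$ and $w$. In the identity
$$x_0-x'=\Big(1-t_k\frac{\langle v_k,w\rangle}{\|w\|^2}\Big)w+t_kv_k,$$
both coefficients are nonnegative, because $\|v_k\|=O(\zeta)$. Hence $x_{k+1}=x'$. Using (3.3), we get
$$v_{k+1}=v_k-t_kM_{\tau_k}v_k^\perp+(M_{\tau_{k+1}}-M_{\tau_k})x_{k+1}=(\hat a,b_k)+O(\zeta|a_k|),$$
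where
$$\hat a=\Big(1-\frac\alpha2\cdot\frac{|a_k|^2+b_k^2}{|a_k|^2}\Big)a_k.$$

Taking the imaginary part of the factor in parentheses, we find
$$|\hat a|\ge\frac{|a_k|^2+b_k^2}{4|a_k|}\ge\max\Big\{\frac{|a_k|}4,\frac{|b_k|}2\Big\}.$$
Thus $3|\hat a|-|b_k|\ge|a_k|/4$, and so $|b_{k+1}|\le3|a_{k+1}|$ for small $\zeta$.

Next, $|1-\alpha/2|<0.92$ and $3|\alpha|/2<1$, so $|\hat a|\le0.92|a_k|+|b_k|$. By (3.2),
$$|a_{k+1}|\le0.95|a_k|+O(\tau_k^2).$$
This gives $|a_{k+1}|\le2\zeta$. The same recursion holds at all earlier indices, so
$$\sum_{1\le j\le k}|a_j|^2=O\Big(|a_1|^2+\sum_{1\le j<k}\tau_j^4\Big)=O(\zeta).$$
Finally,
$$\|x_{k+1}-x_0\|^2=1+\sum_{1\le j\le k}t_j^2\|v_j^\perp\|^2=1+O(\zeta)\le9/4.$$
This completes the induction. ∎

Apply Proposition 3.6 with $s_0=\pi$, $r_0=0$ and $s_k=0$ for $k\ge1$.

- If $r_k=1$ for $k\ge1$, then $\Gamma_n=(n-1)/64$, and $E_n(1/2)$ contains $(0,(\zeta/n)^{1/4}]$ for all large $n$. So the order $\Gamma_n^{-1/4}$ in Theorem 2.7 is exact.
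- If $r_k=(k+k_0)^{-\beta}$ for $k\ge1$, where $1/4<\beta<1$ and $k_0$ is large, then $E\supset[1,2]$. So the power $4$ of $r_k$ in (2.12) cannot be replaced by any smaller positive power.

**Remark 3.7.** The constant $K$ in Theorem 2.7 comes from a compactness argument and is not explicit. Also, Proposition 3.6 proves that the exponent in (2.12) is optimal; we do not claim that (2.12) is necessary for each individual choice of the sequences.

## References

1. S. Akiyama and T. Suzuki, *Browder's convergence for one-parameter nonexpansive semigroups,* Canad. Math. Bull. **55** (2012), 15-25.
2. J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert,* C. R. Acad. Sci. Paris Sér. A-B **280** (1975), 1511-1514.
3. H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces,* 2nd ed., Springer, 2017.
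4. N. Buong, *Strong convergence of a method for variational inequality problems and fixed point problems of a nonexpansive semigroup in Hilbert spaces,* J. Appl. Math. & Informatics **29** (2011), 61-74.
5. C.M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups,* J. Funct. Anal. **13** (1973), 97-106.
6. P. Erdős and S.J. Taylor, *On the set of points of convergence of a lacunary trigonometric series and the equidistribution properties of related sequences,* Proc. London Math. Soc. (3) **7** (1957), 598-615.
7. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes,* Thèse, Université de Paris, 1968.
8. H. He and R. Chen, *Strong convergence theorems of the CQ method for nonexpansive semigroups,* Fixed Point Theory Appl. (2007), Article ID 59735.
9. G.M. Korpelevich, *The extragradient method for finding saddle points and other problems,* Ekonom. i Mat. Metody **12** (1976), 747-756.
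10. G. López Acedo and T. Suzuki, *Browder's convergence for uniformly asymptotically regular nonexpansive semigroups in Hilbert spaces,* Fixed Point Theory Appl. (2010), Article ID 418030.
11. J.I. Madariaga, *An abstract stochastic Haugazeau method for best approximation,* arXiv:2603.00891 (2026).
12. N. Nadezhkina and W. Takahashi, *Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings,* SIAM J. Optim. **16** (2006), 1230-1241.
13. K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups,* J. Math. Anal. Appl. **279** (2003), 372-379.
14. C. Pugh and M. Shub, *Ergodic elements of ergodic actions,* Compositio Math. **23** (1971), 115-122.
15. S. Saejung, *Strong convergence theorems for nonexpansive semigroups without Bochner integrals,* Fixed Point Theory Appl. (2008), Article ID 745010.
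16. M.V. Solodov and B.F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space,* Math. Program. **87** (2000), 189-202.
17. T. Suzuki, *The set of common fixed points of a one-parameter continuous semigroup of mappings is $F(T(1))\cap F(T(\sqrt2))$,* Proc. Amer. Math. Soc. **134** (2006), 673-681.
18. T. Suzuki, *Browder's type convergence theorems for one-parameter semigroups of nonexpansive mappings in Banach spaces,* Israel J. Math. **157** (2007), 239-257.
19. T. Suzuki, *Mosco convergence of the sets of fixed points for one-parameter nonexpansive semigroups,* Nonlinear Anal. **68** (2008), 3870-3878.
20. H. Weyl, *Über die Gleichverteilung von Zahlen mod. Eins,* Math. Ann. **77** (1916), 313-352.
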